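# Random order greedy with many parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho(r)$ be the worst-case ratio of random order greedy for maximizing a monotone submodular function subject to choosing one element from each of $r$ parts, where ties are broken adversarially but without knowledge of the future. We show that $\rho(r)$ is the value of an explicit linear program, that it decreases strictly to a limit $\rho_\infty$, and that $\rho(r)\le(1+3/r)\rho_\infty$ for $r\ge2$. In particular, $\rho_\infty$ is computable. Trying all $r!$ orders has the same worst-case ratio as using one random order. The best ratio of an instance-independent distribution on orders with entropy at most $H$, where $2\le H\le r$, is $1/2+\Theta(H/r)$. Finally, the legal proofs of Filmus do not suffice to determine $\rho(5)$.

## 1 Introduction

Let $f$ be a monotone submodular function with $f(\emptyset)=0$, whose finite ground set is partitioned into nonempty parts $P_1,\dots,P_r$. We write $f(B|A)=f(A\cup B)-f(A)$. The goal is to choose one element from each part so as to maximize $f$.

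Given an order $\pi$ of the parts, the greedy algorithm does the following:

1. Start with $S=\emptyset$.
2. For $t=1,\dots,r$, add to $S$ an element $x\in P_{\pi(t)}$ maximizing $f(x|S)$.
3. Output $S$.

Throughout, a *tie-breaking rule* selects the maximizer at step $t$ as a function of $\pi(1),\dots,\pi(t)$ only. Every order gives a $1/2$-approximation [FNW78]. *Random order greedy* draws $\pi$ uniformly at random. A special case is the greedy algorithm for online submodular welfare with random arrivals, in which each part lists the ways to allocate one item.

**Definition 1.1.** Let $\rho(r)$ be the infimum of the expected approximation ratio of random order greedy, over all instances with $r$ parts and all tie-breaking rules. Let $\rho_\infty=\inf_r\rho(r)$.

Filmus [Fil18] proved that $\rho(1)=1$, $\rho(2)=2/3$, $\rho(3)=7/12$ and $103/180\le\rho(4)\le19/33$. Korula, Mirrokni and Zadimoghaddam [KMZ18] showed that greedy beats $1/2$ for submodular welfare, and Buchbinder, Feldman, Filmus and Garg [BFFG20] proved that $\rho_\infty\ge0.5096$. Bei, Tang and Wu [BTW26] recently obtained $0.5119$ for welfare with second-order supermodular valuations.

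The constant of main interest is $\rho_\infty$. Values for small $r$ bound it from above, but they were not known to give any lower bound on it. Our main result is that they determine it, with an explicit error term.

**Theorem 1.2.** *The number $\rho(r)$ is the value of an explicit finite linear program with integer coefficients. The sequence $\rho(r)$ is strictly decreasing, and for every $r\ge2$,*
$$\frac{r}{r+3}\,\rho(r)\le\rho_\infty<\rho(r).$$
*In particular, the program for any $r\ge\max(2,2/\epsilon)$ gives $\rho_\infty$ to within $\epsilon$.*

Thus no single instance is worst possible. Nevertheless, every guarantee below $\rho_\infty$ can be proved, for all numbers of parts at once, by a calculation on a fixed number of parts. The closest precedent is the strongly factor-revealing programs of Mahdian and Yan [MY11] for online matching. Those programs are relaxations, and so they give one-sided bounds. Here the programs converge to the true ratio of the algorithm.

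The lower bound needs much less than a uniformly random order. In a *$K$-phase order*, each part independently receives a uniform phase in $\{1,\dots,K\}$. The parts are processed phase by phase, and within a phase according to an arbitrary order fixed in advance.

**Theorem 1.3.** *Let $r\ge2$. For any number of parts and any tie-breaking rule, greedy in an $(r+3)$-phase order has expected approximation ratio at least $\frac r{r+3}\rho(r)$.*

Since $\frac{253}{256}\cdot0.5096>0.5036$, eight random bits per part suffice to beat $1/2$.

Filmus introduced the random order as a practical substitute for trying all orders. We show that the substitute loses nothing in the worst case. Batching and single exchanges do not help asymptotically either. *Greedy with batches of size $k$* cuts the order into consecutive batches of $k$ parts (the last may be shorter), and optimizes jointly over each batch in turn.

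**Theorem 1.4.** *For $r\ge2$ and $1\le k\le r$, there is an instance with $r$ parts on which greedy with batches of size $k$, breaking ties adversarially, has ratio at most $\rho(r)+2(k-1)/r$ in every order. Moreover, its output cannot be improved by exchanging a single element. In particular, the worst-case ratio of the best of all $r!$ orders is exactly $\rho(r)$.*

In the other direction, one could hope to use only a few orders. We determine the effect of limited randomness up to a constant factor.

**Theorem 1.5.** *Consider distributions on the orders of $r$ parts, fixed before the instance is chosen.*

(a) *For every distribution $D$ there are a coverage instance and a tie-breaking rule such that greedy has ratio at most $\frac12+\frac{1+\log_2(1/D(\pi))}{2r}$ on each order $\pi$ in the support. If $D$ has entropy $H$ bits, the expected ratio is therefore at most $\frac12+\frac{1+H}{2r}$.*

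(b) *For $1\le H\le r$, some distribution of entropy at most $H$ gives expected ratio at least $\frac12+\frac{H-1}{2300r}$ for all instances and tie-breaking rules.*

So the best of $2^{o(r)}$ prescribed orders guarantees only $1/2+o(1)$. This contrasts with the secretary problem, in which entropy $\Theta(\log\log n)$ suffices for a constant success probability [KKN15].

The lower bounds in [Fil18] come from a system of *legal proofs*, which we recall in Section 5. In view of Theorem 1.2, it is natural to ask whether this system always finds $\rho(r)$. It does not.

**Theorem 1.6.** *The best lower bound on $\rho(5)$ obtainable from legal proofs is $199/360$, whereas $\rho(5)>199/360$.*

We do not find a closed form for $\rho_\infty$. Our programs have doubly exponential size, and we do not use them to improve the numerical bounds above. The conjecture of [Fil18] that coverage functions are always worst possible also remains open; see Section 6.

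## 2 A linear program

In this section we express $\rho(r)$ as the value of a linear program. The program does not require the elements that play the role of greedy choices to be greedy choices. This freedom is what allows us to merge parts in Section 3.

We use the notation of [Fil18]. The numbers $1,\dots,r$ are *colors*, and a *sequence* is a sequence of distinct colors. The ground set $U_r$ consists of:

- an element $o_i$ of color $i$, for each $i$;
- an element $s_\sigma$ for each nonempty sequence $\sigma$, whose color is the last entry of $\sigma$.

Let $O=\{o_1,\dots,o_r\}$, and let $[\sigma]$ consist of all $s_\tau$ such that $\tau$ is a nonempty prefix of $\sigma$. A *legal line* is an expression $[\sigma]\to b$ in which the color of $b$ does not appear in $\sigma$. Its *length* is $|\sigma|$.

**Definition 2.1.** A *model* on $r$ parts consists of a monotone submodular function $f$ on $U_r$, with $f(\emptyset)=0$, and numbers $c_0,\dots,c_{r-1}$, such that
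$$f(b|[\sigma])\le c_{|\sigma|}\qquad\text{for every legal line }[\sigma]\to b.$$
Its *cost* is $c_0+\dots+c_{r-1}$.

**Theorem 2.2.** *The minimum cost of a model on $r$ parts with $f(O)=1$ is $\rho(r)$. Consequently, every model has cost at least $\rho(r)f(O)$.*

This minimization is a linear program in the variables $f(X)$ and $c_t$. It is feasible and bounded below, so the minimum is attained. Programs of this kind appear in database theory as polymatroid bounds [ANS16].

We will often use *substitution*. Suppose that $g$ is monotone submodular, $A$ is a subset of its ground set, and $\Phi$ maps each element of $U_r$ to such a subset. Put $\Phi(X)=\bigcup_{b\in X}\Phi(b)$. Then $X\mapsto g(\Phi(X)|A)$ is monotone submodular.

Permutations of the colors act on $U_r$. The *symmetrization* of $f$ is the average of $X\mapsto f(\theta X)$ over all permutations $\theta$. Symmetrizing a model gives a model with the same $c$ and the same $f(O)$.

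### 2.1 Lower bound

Take an instance with $r$ parts and optimum $1$, together with a tie-breaking rule. Substitute an optimal solution for $o_1,\dots,o_r$. For $s_\sigma$, substitute the last element chosen when greedy processes $\sigma$. If $b$ has color $j\notin\sigma$, the resulting function satisfies
$$f(b|[\sigma])\le f(s_{\sigma j}|[\sigma]).$$
After symmetrization, the right-hand side becomes the expected gain of random order greedy at step $|\sigma|+1$. Taking these expected gains as $c_0,\dots,c_{r-1}$ gives a model whose cost is the expected value of the output. Hence $\rho(r)$ is at least the minimum in Theorem 2.2.

### 2.2 Upper bound

Call a model *tight* if $f$ is invariant under permuting the colors, $c$ is nonincreasing, and every nonempty $\sigma$ satisfies
$$f(s_\sigma)=c_{|\sigma|-1},\qquad f([\sigma])=c_0+\dots+c_{|\sigma|-1}.$$

**Lemma 2.3.** *If $(f,c)$ is a model and $c$ is nonincreasing, then there is a tight model $(f',c)$ with $f'(O)=f(O)$.*

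*Proof.* Symmetrize $f$. The quantity $m_t=f(s_{\sigma j}|[\sigma])$ now depends only on $t=|\sigma|$, and $m_t\le c_t$.

We first trim the elements. Let $w$ be the linear function with $w(o_i)=f(o_i)$ and $w(s_\sigma)=m_{|\sigma|-1}$, and form the convolution [Edm70]
$$h(X)=\min_{Z\subseteq X}\bigl(f(Z)+w(X\setminus Z)\bigr).$$
If $Z,Z'$ are minimizers for $X,X'$, then the candidates $Z\cup Z'$ and $Z\cap Z'$ show that $h$ is submodular. If $X\subseteq X'$, the candidate $Z'\cap X$ shows that $h(X)\le h(X')$. Clearly $h\le f$ and $h\le w$.

Subadditivity gives $h(O)=f(O)$. We also have $h([\sigma])=f([\sigma])$. Indeed, given $Z\subseteq[\sigma]$, add the missing elements of $[\sigma]$ in order of length; each increases $f$ by at most its weight. It follows that $h(b|[\sigma])\le f(b|[\sigma])$ for all $b$, and that $h(s_{\sigma j}|[\sigma])=m_{|\sigma|}$.

We now pad the elements, using one shared point for each length:
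$$f'(X)=h(X)+\sum_{k=0}^{r-1}(c_k-m_k)\cdot\mathbf 1\bigl[X\text{ contains some }s_\tau\text{ with }|\tau|=k+1\bigr].$$
Then $f'(O)=f(O)$. If $|\sigma|=t$, then
$$c_t=f'(s_{\sigma j}|[\sigma])\le f'(s_{\sigma j})\le m_t+(c_t-m_t),$$
which gives the equalities required for tightness.

It remains to check a legal line $[\sigma]\to b$ of length $t$. If $b\in O$, or $b=s_\tau$ with $|\tau|\le t$, then $b$ adds no padding to $[\sigma]$, so $f'(b|[\sigma])=h(b|[\sigma])\le c_t$. If $b=s_\tau$ with $|\tau|>t$, then $f'(b|[\sigma])\le f'(b)=c_{|\tau|-1}\le c_t$. $\square$

Take a model of minimum cost with $f(O)=1$. A legal line remains legal when $\sigma$ is replaced by a prefix. By submodularity, we may therefore replace $c_t$ by $\min(c_0,\dots,c_t)$. By Lemma 2.3, we may then assume that the model is tight. We call such a model *optimal*.

View an optimal model as an instance whose parts are the color classes. Having chosen $[\sigma]$, greedy may choose $s_{\sigma j}$ from part $j$. With this rule, the value of the output in every order equals the cost of the model, while the optimum is at least $1$. Hence $\rho(r)$ is at most the minimum cost. This proves Theorem 2.2.

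## 3 Many parts

In this section we prove Theorems 1.2 and 1.3.

### 3.1 Upper bound

We show that an additional part always makes the worst case strictly worse.

**Lemma 3.1.** *A model with $c_{r-1}=0$ has cost at least $f(O)$.*

*Proof.* Let $\pi=12\ldots r$ and $F=\{b: f(b|[\pi])=0\}$. By submodularity, $f(F)=f([\pi])$, and $F$ contains every element that has zero marginal value given some subset of $F$.

We show by downward induction on $t$ that $F$ contains all elements of color $t$. Let $\sigma$ be $\pi$ with $t$ deleted. The first $t-1$ elements of $[\sigma]$ belong to $[\pi]$, and the others have colors larger than $t$. Thus $[\sigma]\subseteq F$. Every $b$ of color $t$ satisfies $f(b|[\sigma])\le c_{r-1}=0$, and so lies in $F$.

Therefore $f(O)\le f([\pi])\le c_0+\dots+c_{r-1}$. $\square$

**Lemma 3.2.** *For every $r\ge1$ we have $\rho(r+1)<\rho(r)$.*

*Proof.* The case $r=1$ is in [Fil18]. Let $r\ge2$, and let $(f,c)$ be an optimal model on $r$ parts. By induction $\rho(r)<1$, so $c_{r-1}>0$ by Lemma 3.1.

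We first insert a dummy color $d\in\{1,\dots,r+1\}$. Identify the other colors with $1,\dots,r$, and write $\tau-d$ for $\tau$ with $d$ deleted. Define $f_d$ on $U_{r+1}$ by the following substitution:

- elements of color $d$, and elements $s_\tau$ with $|\tau-d|=r$, become $\emptyset$;
- every other $o_i$ becomes $o_i$, and every other $s_\tau$ becomes $s_{\tau-d}$.

Consider a legal line $[\sigma]\to b$ of length $t$. Then $f_d(b|[\sigma])$ is zero if $b$ has color $d$, at most $c_{t-1}$ if $d\in\sigma$, and at most $c_t$ otherwise. So the average $\bar f$ of the functions $f_d$ forms a model with
$$\bar c_t=\frac{t\,c_{t-1}+(r-t)\,c_t}{r+1}\qquad(0\le t\le r),$$
where terms with coefficient zero are omitted. The sequence $\bar c$ is nonincreasing, its sum is $\rho(r)$, and $\bar c_r>0$. Also $\bar f(O)=1$.

This model has slack: when $|\tau|=r$,
$$\bar f(s_\tau)=\frac{(r-1)c_{r-2}}{r+1}<\bar c_{r-1}.$$
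Obtain $\hat f$ from $\bar f$ by substituting all of $U_{r+1}$ for each $s_\tau$ with $|\tau|=r$. Let $f'=(1-\eta)\bar f+\eta\hat f$, where $\eta\in(0,1)$ is small enough that these elements still satisfy $f'(s_\tau)\le\bar c_{r-1}$.

On lines of length $t<r$, only these elements change their marginal value, so the bound $\bar c_t$ still holds. On lines of length $r$, all marginal values of $\hat f$ vanish, so the bound improves to $(1-\eta)\bar c_r$. Since $f'(O)=1$, Theorem 2.2 gives $\rho(r+1)\le\rho(r)-\eta\bar c_r$. $\square$

### 3.2 Lower bound

The idea is to regard each phase as a single part. Greedy need not choose the best combination of elements within a phase, so its choices do not form a greedy run on the merged parts. They do form a model, and the cost of this model can be charged to the gains made one phase earlier.

Let $r\ge2$ and $K=r+3$. Fix an instance with any number of parts, with objective $g$ and optimum $1$. Fix also a tie-breaking rule and the order used within phases. We use the following notation:

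- $B_k$ is the set of parts in phase $k$.
- $A_k$ is the solution at the end of phase $k$, with $A_0=\emptyset$, and $G_k=\mathbb E[g(A_k)]$.
- $\mu_p(T)=\max_{x\in P_p}g(x|T)$. This is a nonincreasing function of $T$.
- $C_k=\mathbb E\bigl[\sum_{p\in B_{k+1}}\mu_p(A_k)\bigr]$, for $0\le k\le K-1$.

**Lemma 3.3.** *For $1\le k\le K-1$ we have $C_k\le G_k-G_{k-1}\le C_{k-1}$.*

*Proof.* The gain from a part $p\in B_k$ is at most $\mu_p(A_{k-1})$. This gives the second inequality.

For the first, fix a part $p$ and the phases of all other parts. Let $T$ be the solution just before $p$ is processed, in the run in which $p$ has phase $k$. The gain from $p$ in this run is $\mu_p(T)$.

The run in which $p$ has phase $k+1$ starts with the same sequence of parts. Since the tie-breaking rule does not depend on the future, this run also constructs $T$. In this run, therefore, $A_k\supseteq T$ and $\mu_p(A_k)\le\mu_p(T)$.

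The two runs are equally likely. Averaging over the other phases and summing over $p$ completes the proof. $\square$

**Lemma 3.4.** *We have $C_3+\dots+C_{K-1}\ge\rho(r)\,(r/K-G_3)$.*

*Proof.* Given the phases, define a substitution $\Phi$ on $U_r$ as follows. The set $\Phi(o_i)$ consists of the elements of a fixed optimal solution that lie in the parts of $B_{3+i}$. For a sequence $\sigma$ of length $t\ge1$, run greedy on
$$B_1,\ B_2,\ B_3,\ B_{3+\sigma(1)},\ \dots,\ B_{3+\sigma(t)},$$
using the fixed order within each block. Let $\Phi(s_\sigma)$ consist of the elements chosen in the last block. Define
$$f(X)=\mathbb E\bigl[g(\Phi(X)|A_3)\bigr],$$
which is monotone submodular.

Consider a legal line $[\sigma]\to b$ of length $t$, where $b$ has color $j$. The set $\Phi(b)$ contains exactly one element from each part of $B_{3+j}$. By submodularity,
$$f(b|[\sigma])\le\mathbb E\Bigl[\sum_{p\in B_{3+j}}\mu_p\bigl(A_3\cup\Phi([\sigma])\bigr)\Bigr]=C_{3+t}.$$
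The equality holds because $(B_1,B_2,B_3,B_{3+\sigma(1)},\dots,B_{3+\sigma(t)},B_{3+j})$ has the same distribution as $(B_1,\dots,B_{t+4})$. Thus $f$ and $C_3,\dots,C_{K-1}$ form a model on $r$ parts.

List the optimal solution as $x_1,\dots,x_n$. By submodularity,
$$g(\Phi(O))\ge\sum_{x_p\in\Phi(O)}g(x_p|x_1,\dots,x_{p-1}).$$
Each $x_p$ lies in $\Phi(O)$ with probability $r/K$, so $\mathbb E[g(\Phi(O))]\ge r/K$. By monotonicity, $f(O)\ge r/K-G_3$. Now apply Theorem 2.2. $\square$

*Proof of Theorem 1.3.* Lemma 3.3 gives $G_3\ge C_1+C_2+C_3\ge3C_3$. It also gives
$$G_K\ge G_3+C_4+\dots+C_{K-1}\ge\tfrac23G_3+(C_3+\dots+C_{K-1}).$$
By Lemma 3.4, and since $\rho(r)\le\rho(2)=2/3$,
$$G_K\ge\frac rK\rho(r)+\Bigl(\frac23-\rho(r)\Bigr)G_3\ge\frac r{r+3}\rho(r).\qquad\square$$

*Proof of Theorem 1.2.* The linear program is given by Theorem 2.2, and strict monotonicity by Lemma 3.2. If the order used within phases is drawn uniformly at random, independently of the phases, then the resulting order of the parts is uniform. Averaging Theorem 1.3 gives $\rho(n)\ge\frac r{r+3}\rho(r)$ for every $n$. Finally, $\rho(r)-\rho_\infty\le3\rho_\infty/r\le2/r$. $\square$

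## 4 Other orders

### 4.1 All orders

We start by showing that the first step of an optimal model is small.

**Lemma 4.1.** *An optimal model on $r\ge2$ parts satisfies $c_0\le2/r$.*

*Proof.* Condition on $s_r$, and substitute $s_{r\sigma}$ for $s_\sigma$. This gives a model $f'$ on $r-1$ parts with the bounds $c_1,\dots,c_{r-1}$. By symmetry and submodularity, $f(o_1,\dots,o_{r-1})\ge1-1/r$, so $f'(o_1,\dots,o_{r-1})\ge1-1/r-c_0$. Theorem 2.2 and Lemma 3.2 imply
$$\rho(r)-c_0\ge\rho(r)(1-1/r-c_0).$$
Hence $(1-\rho(r))c_0\le\rho(r)/r$, and the lemma follows from $\rho(r)\le2/3$. $\square$

*Proof of Theorem 1.4.* Take an optimal model, and raise its bounds to $c'_t=c_{k\lfloor t/k\rfloor}$, which is constant on each batch. Since $c'_t\le c_{\max(t-k+1,0)}$, the new cost is at most
$$\rho(r)+(k-1)c_0\le\rho(r)+2(k-1)/r.$$
Apply Lemma 2.3 to obtain a tight model $(f',c')$, and view it as an instance. Its optimum is at least $1$.

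Fix any order $\pi$. Suppose that the current solution is $[\sigma]$, where $\sigma$ is the prefix of length $t$, and that the next batch has $\ell$ parts. Every choice for this batch gains at most $\ell c'_t$, and the next $\ell$ elements of $[\pi]$ gain exactly this much. So the algorithm may output $[\pi]$, whose value is the cost of the model.

The value of $[\pi]$ is the sum of the values of its elements. Removing the element chosen at step $t+1$ therefore loses at least $c'_t$. The first $t$ elements remain, so any replacement of the same color gains at most $c'_t$.

Finally, the best order is at least as good as a random one, so for $k=1$ the bound is exact. $\square$

### 4.2 Few orders

*Proof of Theorem 1.5(a).* There are $2r$ points $a_1,b_1,\dots,a_r,b_r$, each of weight $1$. The part $P_i$ consists of the set $\{a_i,b_i\}$ and its own copies of the sets $\{a_i,a_j\}$ for $j\ne i$. The optimum is $2r$.

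When $P_i$ is processed, $b_i$ is uncovered. The largest gain is therefore $1$ if $a_i$ is already covered, and $2$ otherwise. Every set $\{a_i,a_j\}$ with $a_j$ uncovered attains this gain.

The tie-breaking rule guesses the next part $P_j$, choosing the most likely one under $D$ given the order so far. If $a_j$ is uncovered, it selects $\{a_i,a_j\}$. Otherwise, and at the last step, it selects $\{a_i,b_i\}$. Thus a step can gain $2$ only if it is the first step or follows a wrong guess.

We count wrong guesses as in the halving algorithm [Lit88]. Whenever the guess is wrong, the actual next part had conditional probability at most $1/2$. So on the order $\pi$ there are at most $\log_2(1/D(\pi))$ wrong guesses, and the output has value at most $r+1+\log_2(1/D(\pi))$. $\square$

*Proof of Theorem 1.5(b).* With probability $p=(H-1)/(8r)$ use a $256$-phase order, and otherwise use a fixed order. The entropy is at most $1+8rp=H$. The fixed order has ratio at least $1/2$. The $256$-phase order has ratio at least $0.5036$, by Theorem 1.3 and the bound $\rho(253)\ge0.5096$ of [BFFG20]. The expected ratio is at least
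$$\frac12+0.0036\,p\ge\frac12+\frac{H-1}{2300r}.\qquad\square$$

### 4.3 Removing ties

In Theorem 1.5(a), and in the ratio bound of Theorem 1.4 for $k=1$, adversarial tie-breaking can be eliminated at an arbitrarily small cost.

Give each nonempty sequence $\sigma$ its own copy $s_\sigma$ of the element chosen at its last step. Define a coverage function $h$ as follows. Whenever neither of $\sigma,\tau$ is a prefix of the other, $s_\sigma$ and $s_\tau$ share a point of weight $r$. Private points bring the value $h(s_\sigma)$ up to $L-|\sigma|$, for a large constant $L$. All other elements cover nothing.

Given $[\sigma]$, the element $s_{\sigma j}$ has marginal $h$-value $L-|\sigma|-1$. Every other element of color $j$ has a smaller one: it corresponds to a longer extension of $\sigma$, shares a point with $s_\sigma$, or covers nothing. Adding $\epsilon h$ to the objective therefore makes every intended choice the unique maximizer.

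## 5 Five parts

In this section we prove Theorem 1.6. We first recall the method of [Fil18].

A *legal proof* is a list of legal lines in which every left-hand side consists of right-hand sides of earlier lines, and every $o_i$ occurs as a right-hand side. Its *weight vector* counts the lines of each length. Theorem 3.8 of [Fil18] states that if weight vectors $w^i$ and coefficients $\alpha_i\ge0$ satisfy $\sum_i\alpha_iw^i=(1,\dots,1)$, then $\rho(r)\ge\sum_i\alpha_i$.

### 5.1 Upper bound for legal proofs

Charge $c_t$ for each line of length $t$, where
$$c=(144,108,72,45,29).\tag{1}$$

**Lemma 5.1.** *Every legal proof on five parts costs at least $720$.*

The entries of $c$ sum to $398$. Taking the inner product of $\sum_i\alpha_iw^i=(1,\dots,1)$ with $c$, the lemma gives $\sum_i\alpha_i\le398/720=199/360$.

*Proof.* Delete repeated derivations, and delete derivations of elements $s_\sigma$ that occur in no left-hand side. Postpone each remaining $s_\sigma$, if necessary, until just after the rest of $[\sigma]$ has been derived. Postpone the $o_i$ to the end. The proof remains legal, and it now grows a tree of sequences, deriving each node after its parent.

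Let $d\le4$ be the depth of the tree. For $1\le k\le d$, let $n_k$ be the number of nodes at depth $k$, and let $u_k$ be the number of colors appearing in all of them. Each such node misses $5-k$ colors, so $u_k\ge5-(5-k)n_k$.

The earliest node at depth $k$ costs at least $c_{k-1}$. Call the other nodes *extra*; each costs at least $c_d$. The element $o_j$ costs at least $c_d$, plus $c_{k-1}-c_k$ for each $k$ such that $j$ appears in all nodes at depth $k$. The total cost is therefore at least
$$\sum_{k<d}c_k+5c_d+\sum_{k=1}^dx_k,\qquad x_k=(\text{cost of extra nodes at depth }k)+(c_{k-1}-c_k)u_k.$$
For $d=0,1,2,3,4$, we must show that $\sum_kx_k$ is at least $0,36,108,171,206$, respectively.

Considering the possible values of $n_k$ gives
$$x_1\ge\min(36,c_d),\qquad x_3\ge\min(81,\,c_d+27,\,2c_d),\qquad x_4\ge51+13n_4.$$
If $d\le2$, extra nodes cost at least $72$, so $x_1\ge36$ and $x_2\ge72$ whenever these are defined. This settles $d\le2$.

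Let $d\ge3$. Unless $n_2=2$ and $u_2=0$, we have $x_2\ge\min(72,\,c_d+36,\,2c_d)$. The sum is then at least $36+72+72=180$ for $d=3$, and at least $29+58+56+64=207$ for $d=4$.

So assume that there are exactly two nodes at depth $2$, and that they have no color in common. Let $Q$ be the path to the earliest node at depth $d$, and let $\tau$ be the node at depth $2$ outside $Q$. The parent of $\tau$ is also outside $Q$, so $x_1,x_2\ge c_d$.

Call a node *cheap* if it costs $c_d$. Other nodes cost at least $c_{d-1}$. The color of a cheap node must be missing from an earlier node at depth $d$. In particular, no node of $Q$ is cheap. So if a node outside $Q$ is not cheap, then some extra node at the same depth is not cheap.

*Case $d=3$.* If $x_3\ge81$, the sum is at least $171$. Otherwise $n_3=2$ and $u_3=1$, so the second node at depth $3$ is a child of $\tau$. The three nodes on its path have distinct colors, and the first node at depth $3$ misses only two colors. So one of the three is not cheap, and the sum is at least $45+45+72+27>171$.

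*Case $d=4$.* It suffices to show that $x_1+x_2+x_3\ge155-13n_4$.

Suppose first that $x_3\ge72$. Then $x_1+x_2+x_3\ge130$, which is enough if $n_4\ge2$. If $n_4=1$, then $\tau$ and its parent cannot both be cheap, and the bound improves to $146$.

Suppose now that $x_3<72$. Then $(n_3,u_3)$ is $(2,1)$ or $(3,0)$, and all extra nodes at depth $3$ are cheap. Since $u_3\le1$, the node $\tau$ has a child. Its earliest child $\tau'$ lies outside $Q$, and so is cheap.

Let $q$ be the number of nodes at depth $4$ derived before $\tau'$, so that $1\le q\le n_4$. At most $q$ nodes on the path to $\tau'$ are cheap. If $q\le2$, this gives
$$x_1+x_2+x_3\ge58+16(3-q)+56\ge155-13q\ge155-13n_4.$$
If $q\ge3$, then these $q$ nodes have at least two parents, both different from $\tau'$. Hence $n_3=3$, and $x_1+x_2+x_3\ge4\cdot29=116\ge155-13n_4$. $\square$

### 5.2 Lower bound

Here are five legal proofs. To *build* $[\sigma]$ means to derive each of its elements from the preceding ones.

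| Weight vector | Proof |
|---|---|
| $w^0=(5,0,0,0,0)$ | $\to o_1,\dots,o_5$ |
| $w^1=(2,4,0,0,0)$ | $\to s_1,o_1$; $\ [1]\to o_2,\dots,o_5$ |
| $w^2=(2,2,3,0,0)$ | $\to s_1,o_1$; $\ [1]\to s_{12},o_2$; $\ [12]\to o_3,o_4,o_5$ |
| $w^3=(1,1,4,4,0)$ | build $[123]$; $\ [123]\to s_4,s_{45},o_4,o_5$; $\ [45]\to o_1,o_2,o_3$ |
| $w^4=(1,1,1,3,9)$ | build $[1234]$; $\ [1234]\to s_{1235},s_{1245},s_{345},o_5$; $\ [1235]\to s_{124},s_{34},o_4$; $\ [1245]\to s_3,o_3$; $\ [345]\to o_1,o_2$ |

They satisfy
$$62w^0+155w^1+80w^2+180w^3+120w^4=1080\,(1,1,1,1,1),\tag{2}$$
so legal proofs attain the bound $597/1080=199/360$.

Suppose, for a contradiction, that $\rho(5)=199/360$. Take an optimal model $(f,c)$, scaled so that $f(O)=720$. By submodularity, deriving elements by legal lines increases $f$ by at most the cost of those lines. This gives two kinds of estimates for a set $X$:

- $f(X)$ is at most the cost of deriving $X$ from nothing;
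- $f(X)$ is at least $720$ minus the cost of deriving $O$ from $X$.

In particular, $w^i\cdot c\ge720$ for each $i$. By (2), all five are equalities, so $c$ is the vector (1).

As in the analysis of [BFFG20], we condition on a greedy prefix together with the optimal elements of the remaining parts. Let $Y=[12]\cup\{o_3,o_4,o_5\}$. Deriving $Y$ costs $468$, and deriving $o_1,o_2$ from $Y$ costs $252$, so $f(Y)=468$. Put
$$h(X)=f(X|Y),\qquad z=s_{123},\qquad T=[34]\cup\{s_5\}.$$

We can derive $o_1,o_2$ from $[34]$ at cost $144$, and from $[345]$ at cost $90$. From $[123]\cup\{s_5\}$ we can derive $s_{54}$ and then $o_1,o_2$, at cost $189$. Hence
$$h([34])\ge108,\qquad h([345])\ge162,\qquad h(z,s_5)\ge63.\tag{3}$$

Deriving $[123]$, $o_3,o_4,o_5$ and one more element of color $4$ or $5$ costs $324+72+3\cdot45=531$. Deriving $[1234]$, $o_3,o_4,o_5$, $s_5$ and $s_{345}$ costs $369+72+45+3\cdot29=573$. Hence
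$$h(z,s_5)\le63,\qquad h(z,s_{34})\le63,\qquad h(z,s_5,s_{345})\le105.\tag{4}$$

Next we bound $h(T)$. Let $Z=[34]\cup\{o_3,o_4\}$, so that $f(Z)\ge720-3\cdot72=504$. For $\sigma\in\{125,512\}$, deriving $[\sigma]\cup Z$ costs $324+4\cdot45=504$. So $f(Z)=504$, and $s_1,s_{12},s_5$ have zero marginal value given $Z$. Therefore $f(Y\cup T)\le504+f(o_5|[34])\le576$, that is, $h(T)\le108$.

Exchanging the colors $3$ and $5$ fixes $Y$, so $h(s_5)=h(s_3)$. Using submodularity, (4) and (3),
$$2h(z|T)\le h(z|s_5)+h(z|s_{34})\le126-h(s_3)-h(s_{34})\le126-h([34])\le18.$$
Thus $h(T\cup\{z\})\le117$. One more application of submodularity gives
$$105+117\ge h(z,s_5,s_{345})+h(T\cup\{z\})\ge h(T\cup\{z,s_{345}\})+h(z,s_5)\ge162+63.$$
This says that $222\ge225$, a contradiction. Hence $\rho(5)>199/360$, completing the proof of Theorem 1.6.

## 6 Coverage functions

Let $\rho^{\mathrm{cov}}(r)$ and $\rho^{\mathrm{cov}}_\infty$ be defined as in Definition 1.1, but over weighted coverage functions only.

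**Theorem 6.1.** *Theorem 1.2 holds with $\rho^{\mathrm{cov}}$ in place of $\rho$.*

*Proof.* Restrict Definition 2.1 to coverage functions. The minimization is again a linear program, with one nonnegative variable for each region of the Venn diagram of $U_r$.

Coverage functions are closed under substitution, nonnegative combinations and padding. The only other operation in Sections 2 and 3 is the trimming step of Lemma 2.3. Replace it by deleting from each set $s_{\sigma j}$ the points covered by $[\sigma]$. This preserves symmetry and the unions of $O$ and of every $[\sigma]$. It does not increase any $f(b|[\sigma])$, and it leaves $s_{\sigma j}$ with value $m_{|\sigma|}$. These are the only properties of trimming that we used.

Finally, the example for two parts in [Fil18] is a coverage function, so $\rho^{\mathrm{cov}}(2)=2/3$. The rest of the proof is unchanged. $\square$

Filmus conjectured that $\rho^{\mathrm{cov}}(r)=\rho(r)$ for all $r$. For each $r$, this is now a comparison between two explicit linear programs. If the two limits differ, then Theorems 1.2 and 6.1 show that the difference is certified by a single pair of these programs.

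## References

[ANS16] Mahmoud Abo Khamis, Hung Q. Ngo, and Dan Suciu. Computing join queries with functional dependencies. In *Proc. PODS*, 2016.

[BFFG20] Niv Buchbinder, Moran Feldman, Yuval Filmus, and Mohit Garg. Online submodular maximization: Beating 1/2 made simple. *Math. Programming*, 183, 2020. arXiv:1807.05529.

[BTW26] Xiaohui Bei, Zhihao Gavin Tang, and Wenhao Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026.

[Edm70] Jack Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[Fil18] Yuval Filmus. Random order greedy up to 4 parts. Manuscript, 2018.

[FNW78] Marshall L. Fisher, George L. Nemhauser, and Laurence A. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Study*, 8:73–87, 1978.

[KKN15] Thomas Kesselheim, Robert Kleinberg, and Rad Niazadeh. Secretary problems with non-uniform arrival order. In *Proc. STOC*, 2015.

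[KMZ18] Nitish Korula, Vahab Mirrokni, and Morteza Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. *SIAM J. Comput.*, 47(3):1056–1086, 2018.

[Lit88] Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[MY11] Mohammad Mahdian and Qiqi Yan. Online bipartite matching with random arrivals: An approach based on strongly factor-revealing LPs. In *Proc. STOC*, 2011.
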